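# Robust Economic Model Predictive Control with a Two-Sided Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tube-based economic Model Predictive Control (MPC) that optimizes the nominal initial state is known to converge under a robust dissipativity assumption, or when a storage function is built into the controller. We ask whether a longer horizon can replace these ingredients. We assume nominal strict dissipativity, reachability and local controllability at an interior optimal steady state. Looking further ahead does not help: if the data are smooth at that steady state and the cost gradient is nonzero, then robust dissipativity and practical convergence of the nominal state fail for all long horizons. Looking backward does help. We let the measurement constrain the middle of the planned trajectory and leave both ends free. With a sufficiently large penalty on model violations in the backward part and an arbitrarily small regularization in the forward part, this static feedback practically stabilizes the optimal tube. The regularization can be dropped for linear systems with convex sets and a strongly convex cost. The residual error is exponentially small under quadratic growth conditions, and it vanishes for the real state if the tube is strictly invariant.

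## 1. Introduction

Nominal economic MPC needs very little design. For strictly dissipative and suitably controllable problems, a long horizon replaces the terminal conditions (Grüne, 2013; Grüne and Stieler, 2014). A storage function has to exist, but the controller never uses it.

This changes in the presence of disturbances. Tube-based schemes commonly treat the nominal initial state as a decision variable (Mayne et al., 2005), and this is how measurements reach the nominal plan. Economic versions with terminal conditions are due to Bayer et al. (2014, 2018) and Dong and Angeli (2018). Schwenkel et al. (2020) removed the terminal conditions, and Klöppelt et al. (2021) added transient performance bounds.

The average performance bound of Schwenkel et al. (2020) needs only nominal assumptions. Their convergence theorem also requires a robust dissipation inequality, and their stability theorem further requires a storage function that is maximal at the optimal steady state. In their example, the nominal state of the unmodified scheme does not converge.

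Two kinds of remedy are known. One stops re-optimizing the nominal state, so that the plan ignores all measurements after the first. The other puts a storage function into the controller, either in a constraint (Bayer et al., 2014; Schwenkel et al., 2020) or as an initial cost (Villanueva et al., 2020). The last work is the closest to ours. It uses a terminal constraint, and it shows by example that stability can be lost without the initial cost.

We ask whether the horizon can replace the storage function at the start of the plan, as it replaces the terminal conditions at the end. Theorem 1 shows that no forward horizon achieves this for a smooth cost with nonzero gradient at the optimal steady state. Theorem 2 shows that a backward horizon does, together with a large penalty and a small regularization. It needs only the nominal assumptions of Schwenkel et al. (2020) and covers the same initial states. To our knowledge, it is the first stability guarantee under these assumptions for a scheme that re-optimizes the nominal state and uses neither a storage function nor terminal conditions.

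Several ingredients come from earlier work. The backward value function is a finite-horizon form of the required supply of Willems (1972), related to the cost-to-travel functions of Houska and Müller (2017). Sums of forward and backward values occur in Mather (1993) and, for nominal economic MPC, in Zanon (2026). Schiller et al. (2024) use the middle of a window with two free ends for state estimation. Splicing trajectories near the turnpike follows Grüne (2013). Zanon and Faulwasser (2018) identified the steady-state multiplier as an obstruction at the terminal end of the horizon.

*Notations.* Norms are Euclidean, $B_\rho(y)$ is a closed ball, $B_\rho=B_\rho(0)$, and $\|x\|_\Omega=\inf_{e\in\Omega}\|x-e\|$. The integers in $[a,b]$ form the set $\{a..b\}$. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ are as usual, and $\mathcal L$ consists of the nonincreasing functions that tend to zero.

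## 2. Problem Setup

We adopt the setting of Schwenkel et al. (2020), including the numbering of their Assumptions 1–7. Consider
$$x(t+1)=f(x(t),u(t),w(t)),\qquad (x(t),u(t))\in\mathbb Z,\quad w(t)\in\mathbb W,$$
with continuous $f$ and a continuous stage cost $L$.

**Assumption 1.** $\mathbb W$ and $\mathbb Z$ are compact and convex with nonempty interior, and $0\in\operatorname{int}\mathbb W$.

The input is $u=\pi(x,v)$ with $\pi$ continuous. We write $f_\pi$, $L_\pi$ and $\mathbb Z_\pi$ for the dynamics, cost and constraints in terms of $(x,v)$. A nominal *stage* is a pair $\xi=(z,v)$, and its successor is $F(\xi)=f_\pi(z,v,0)$.

**Assumption 2.** There is a set $\Omega$ such that
$$e^+:=f_\pi(x,v,w)-F(z,v)\in\Omega\quad\text{whenever } x-z\in\Omega,\ (x,v)\in\mathbb Z_\pi,\ w\in\mathbb W. \tag{1}$$
Both $\Omega$ and $\bar{\mathbb Z}=\{(z,v)\in\mathbb Z_\pi:(z+e,v)\in\mathbb Z_\pi\ \forall e\in\Omega\}$ are compact with nonempty interior.

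The nominal stage cost $\ell$ may be $L_\pi$, its integral over the tube, or $L_\pi^{\max}(z,v)=\max_{e\in\Omega}L_\pi(z+e,v)$.

**Assumption 3.** $\ell$ is Lipschitz continuous on $\mathbb Z_\pi$.

The *robust optimal steady state* (ROSS) minimizes $\ell$ over all $\xi\in\bar{\mathbb Z}$ with $F(\xi)=z$. We shift the coordinates and the cost so that the ROSS is $\xi=0$ and $\ell(0)=0$. The optimal tube is then $\Omega$ itself.

**Assumption 4.** $B_{\rho_3}\subseteq\bar{\mathbb Z}$ for some $\rho_3>0$.

Let $\mathbb X$ be the compact set of all $z$ and $F(z,v)$ with $(z,v)\in\bar{\mathbb Z}$. A *trajectory* is a sequence of stages in $\bar{\mathbb Z}$ with $z_{k+1}=F(\xi_k)$. The initial states of infinite trajectories form the set $\bar{\mathbb X}_\infty$.

**Assumption 5.** There are $\alpha_\ell\in\mathcal K_\infty$ and a bounded storage function $\lambda$ with
$$\lambda(F(\xi))-\lambda(z)\le\ell(\xi)-\alpha_\ell(\|\xi\|)\qquad\text{for all }\xi=(z,v)\in\bar{\mathbb Z}. \tag{2}$$

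We normalize $\lambda(0)=0$ and put $\lambda_{\max}=\sup_{\mathbb X}|\lambda|$.

**Assumption 6.** There are $c_1>0$ and $\rho_1\in[0,1)$ such that every $z\in\bar{\mathbb X}_\infty$ starts an infinite trajectory with $\|\xi_k\|\le c_1\rho_1^k$.

**Assumption 7.** There are $\rho_2,c_2>0$ and $M\ge1$ such that the nominal system can be steered from any $y\in B_{\rho_2}$ to any $y'\in B_{\rho_2}$ in $M$ steps with $\|\xi_k\|\le c_2\max\{\|y\|,\|y'\|\}$.

Given $x(t)$, we propose to solve the optimal control problem (OCP)
$$
\begin{aligned}
\min\ &\sum_{k=-K}^{-1}\big[\ell(\xi_k)+g(z_{k+1}-F(\xi_k))\big]+\sum_{k=0}^{N-1}\big[\ell(\xi_k)+r(\xi_k)\big]\\
\text{s.t. }&\xi_k=(z_k,v_k)\in\bar{\mathbb Z},\quad k\in\{-K..N-1\},\\
&z_{k+1}=F(\xi_k),\quad k\in\{0..N-1\},\\
&x(t)-z_0\in\Omega .
\end{aligned}\tag{3}
$$
We take any minimizer, call its stage at $k=0$ $\xi(t)=(z(t),v(t))$, and apply $u(t)=\pi(x(t),v(t))$. The stages with $k<0$ are a fictitious past and use no recorded data, so the controller is a static state feedback. The scheme of Schwenkel et al. (2020) is the case $K=0$, $r=0$.

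The regularization $r$ is continuous and satisfies $0\le r(\xi)\le\bar r\|\xi\|^2$ for some $\bar r$. We can therefore fix $\kappa$ with $|\ell(\xi)|+r(\xi)\le\kappa\|\xi\|$ on $\bar{\mathbb Z}$.

The backward dynamics are only penalized because a state in $\bar{\mathbb X}_\infty$ need not have an admissible past. We use either the *norm penalty* $g(d)=\mu\|d\|$ or the *flat penalty*, with $g(0)=0$ and $g(d)=\mu$ otherwise. For $K\ge1$ we require
$$\lambda(y)-\lambda(y')\le g(y-y')\qquad\text{for all }y,y'\in\mathbb X. \tag{4}$$
The flat penalty satisfies (4) for every $\mu\ge2\lambda_{\max}$. If $\lambda$ is Lipschitz, the norm penalty satisfies it for all large $\mu$. So $\mu$, like the horizons, only has to be large enough.

For fixed $z_0=z$, let $\Lambda_K(z)$ and $V_N(z)$ be the minimal values of the two sums in (3). Here $\Lambda_0=0$, and $V_N=\infty$ where the forward part is infeasible. Then $z(t)$ minimizes $\Lambda_K+V_N$ subject to $x(t)-z\in\Omega$. Whenever these problems are feasible, minimizers exist by compactness and lower semicontinuity. Assumption 2 gives $(x(t),u(t))\in\mathbb Z$ and
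$$x(t+1)-\hat z(t+1)\in\Omega,\qquad\text{where }\hat z(t+1):=F(\xi(t)). \tag{5}$$

## 3. Value Function Bounds

This section collects the estimates used in both theorems. Throughout, Assumptions 1–7 hold, and so does (4) if $K\ge1$.

A *path* of length $T$ consists of stages $\xi_0,\dots,\xi_{T-1}\in\bar{\mathbb Z}$ and an endpoint $z_T\in\mathbb X$. It need not obey the dynamics. Its cost $J$ is computed as in the first sum of (3). In the forward problem we admit only trajectories and compute $J$ as in the second sum. In both cases, (2) and (4) give
$$J\ge\lambda(z_T)-\lambda(z_0)+\sum_{k=0}^{T-1}\alpha_\ell(\|\xi_k\|). \tag{6}$$

Let $\rho=\min\{\rho_2,\rho_3/c_2\}$ and $c_3=Mc_2\kappa$. By Assumptions 4 and 7, any $y,y'\in B_\rho$ are joined by a trajectory of length $M$, which we call a *link*. Its cost satisfies $|J(y\to y')|\le c_3\max\{\|y\|,\|y'\|\}$. Resting at the ROSS is admissible and costs nothing. Hence $B_\rho\subseteq\bar{\mathbb X}_\infty$. Applying (6) to the links $0\to y$ and $y\to0$ gives
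$$|\lambda(y)|\le c_3\|y\|\qquad\text{for }y\in B_\rho. \tag{7}$$

By (6), $V_N$ and $\Lambda_K$ are at least $-2\lambda_{\max}$ on $\mathbb X$. By Assumption 6, $V_N\le C_1:=\kappa c_1/(1-\rho_1)$ on $\bar{\mathbb X}_\infty$. Resting and then jumping to $z$ shows that $\Lambda_K\le C_2:=\sup_{\mathbb X}g$ on $\mathbb X$, where we take $C_2=0$ if $K=0$. Put $C=C_1+C_2+2\lambda_{\max}$.

**Lemma 1.** There are $T_0$ and $\delta\in\mathcal L$ with the following property. Consider a path from $y$ to $y'$ of length $T\ge T_0$ and cost $J\le C$. Then there are a *head* from $y$ to $0$, with the same first stage, and a *tail* from $0$ to $y'$, whose total length is $T-M$ and whose total cost is at most $J+\delta(T)$. If the path is a trajectory, so are the head and the tail.

*Proof.* For large $T$, the set $\{1..T-1\}$ contains at least $T/(8M)$ disjoint blocks of $3M+1$ consecutive indices. By (6), $\sum_k\alpha_\ell(\|\xi_k\|)\le C+2\lambda_{\max}$. So on some block $\{P..P+3M\}$,
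$$\|\xi_k\|\le\eta(T):=\alpha_\ell^{-1}\big(8M(C+2\lambda_{\max})/T\big).$$
Choose $T_0$ so large that also $\eta(T_0)\le\rho$. The $3M$ stages starting at $P$ cost at least $-3M\kappa\eta(T)$. Replace them by the links $z_P\to0$ and $0\to z_{P+3M}$, and split the result between the two links. This proves the claim with $\delta=(2c_3+3M\kappa)\eta$. ∎

**Proposition 1.** (i) Let $N\ge T_0$, $V_N(z)\le C$ and $y\in B_\rho$. Let $\xi=(z,v)$ be the first stage of an optimal trajectory for $V_N(z)$. Then $z,F(\xi)\in\bar{\mathbb X}_\infty$ and
$$V_N(F(\xi))-V_N(z)\le-\ell(\xi)-r(\xi)+\delta(N), \tag{8}$$
$$V_N(z)-V_N(0)\ge-\lambda(z)+\alpha_\ell(\|\xi\|)-\delta(N), \tag{9}$$
$$V_N(y)-V_N(0)\le J(y\to0)+\delta(N)\le c_3\|y\|+\delta(N). \tag{10}$$

(ii) Let $K\ge T_0$, $\xi=(z,v)\in\bar{\mathbb Z}$ and $y\in B_\rho$. Then
$$\Lambda_K(F(\xi))-\Lambda_K(z)\le\ell(\xi)+\delta(K), \tag{11}$$
$$\Lambda_K(z)-\Lambda_K(0)\ge\lambda(z)-\delta(K), \tag{12}$$
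$$\Lambda_K(y)-\Lambda_K(0)\le c_3\|y\|+\delta(K). \tag{13}$$

(iii) Let $N\ge T_0$, and let $K=0$ or $K\ge T_0$. If $x(0)\in\bar{\mathbb X}_\infty\oplus\Omega$, then (3) is feasible and $z(t),\hat z(t+1)\in\bar{\mathbb X}_\infty$ for all $t\ge0$.

*Proof.* (i) Apply Lemma 1 to the optimal trajectory. The head followed by permanent rest shows that $z,F(\xi)\in\bar{\mathbb X}_\infty$. For (8), delete the first stage and rest for $M+1$ steps between head and tail.

By (6), the head costs at least $-\lambda(z)+\alpha_\ell(\|\xi\|)$. The tail, preceded by a rest, is feasible for $V_N(0)$. This gives (9).

For (10), apply Lemma 1 to an optimal trajectory for $V_N(0)$, join head and tail, and put the link $y\to0$ in front.

(ii) Apply Lemma 1 to an optimal path for $\Lambda_K(z)$. For (11), rest for $M-1$ steps between head and tail, and append $\xi$.

By (6), the tail costs at least $\lambda(z)$. The head, followed by a rest, is feasible for $\Lambda_K(0)$. This gives (12).

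For (13), apply Lemma 1 to an optimal path for $\Lambda_K(0)$, join head and tail, and append the link $0\to y$.

(iii) If $x(t)\in\bar{\mathbb X}_\infty\oplus\Omega$, the value of (3) is at most $C_1+C_2$. Hence $V_N(z(t))\le C$, and (i) applies. By (5), $x(t+1)\in\bar{\mathbb X}_\infty\oplus\Omega$. ∎

Inequality (11) says that $\Lambda_K$ is a non-strict storage function up to the error $\delta(K)$. The backward part of the OCP thus computes the missing initial cost.

## 4. Loss of Practical Convergence

We first consider $K=0$. Assumption 8 of Schwenkel et al. (2020) requires (2), for optimal first stages $\xi$, to remain true when $F(\xi)$ is replaced by the optimal nominal state for any $x^+\in\{F(\xi)\}\oplus\Omega$. Their Assumption 9 requires $\lambda$ to be maximal at the ROSS.

**Theorem 1.** Let Assumptions 1–7 hold and let $K=0$. Suppose that $F$ and $\ell$ are continuously differentiable near the ROSS and that $\nabla\ell(0)\ne0$. Then $\lambda$ has no local maximum at $0$.

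Moreover, for every $\varrho>0$ there are $\varepsilon_0>0$ and $N_0$ such that the following holds for all $N\ge N_0$. Let $\|z\|\le\varepsilon_0$, let $\xi=(z,v)$ be an optimal first stage for $V_N(z)$, and let $x^+$ satisfy
$$B_\varrho(x^+-F(\xi))\subseteq\Omega. \tag{14}$$
Then every optimal nominal state $z^+$ for $x^+$ satisfies
$$\|z^+\|>\varepsilon_0\qquad\text{and}\qquad\lambda(z^+)>\lambda(z)+\ell(\xi).$$

*Proof.* We find a point near the ROSS at which it is strictly cheaper to start, by a margin that does not depend on $N$.

Step 1: The multiplier. Let $G$ be the Jacobian of $\xi\mapsto F(\xi)-z$ at $0$, and suppose $q^\top G=0$. Then $q^\top(F(\xi)-z)=o(\|\xi\|)$. Summing along the link $0\to\tau q$ gives $\tau\|q\|^2=o(\tau)$, so $q=0$. Thus $G$ has full row rank. By Assumption 4 and the Lagrange multiplier rule, $\nabla\ell(0)=G^\top p$ for some $p\ne0$. Therefore
$$\ell(\xi)+r(\xi)=p^\top(F(\xi)-z)+o(\|\xi\|).$$

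Step 2: A cheaper initial state. Summing the last identity along a link gives $J(\tau p\to0)=-\tau\|p\|^2+o(\tau)$, which is negative for all small $\tau>0$. By (6), $\lambda(\tau p)>0$ for these $\tau$, which proves the first claim. Fix such a point $y=\tau p$ with $\|y\|\le\min\{\rho,\varrho/2\}$, and write $J(y\to0)=-4\theta$ with $\theta>0$.

Step 3: The optimizer leaves the ROSS. If $\|z\|\le\varepsilon_0\le\rho$, then (7), (9) and (10) give
$$\alpha_\ell(\|\xi\|)\le2c_3\varepsilon_0+2\delta(N).$$
We can therefore choose $\varepsilon_0$ and $N_0\ge T_0$ such that, for all $N\ge N_0$,
$$\|F(\xi)\|\le\varrho/2,\qquad|\ell(\xi)|<\theta,\qquad c_3\varepsilon_0<\theta,\qquad\delta(N)<\theta .$$
Then $\|y-F(\xi)\|\le\varrho$, so $x^+-y\in\Omega$ by (14). Optimality of $z^+$ and (10) give
$$V_N(z^+)\le V_N(y)\le V_N(0)-4\theta+\delta(N).$$
Since $V_N(y)\le C$, (9) applies to $z^+$ and yields $\lambda(z^+)\ge4\theta-2\delta(N)>2\theta$. On the other hand, $\lambda<\theta$ on $B_{\varepsilon_0}$ by (7), and $\ell(\xi)<\theta$. Both assertions follow. ∎

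**Corollary 1.** Under the hypotheses of Theorem 1, Assumption 9 of Schwenkel et al. (2020) fails, and their Assumption 8 fails for all large $N$, whichever storage function is chosen.

Suppose further that the disturbance is additive, $f(x,u,w)=f(x,u,0)+w$, and that $B_\varrho(w(t))\subseteq\mathbb W$ for infinitely many $t$. Then
$$\limsup_{t\to\infty}\|z(t)\|\ge\varepsilon_0\qquad\text{for all }N\ge N_0\text{ and all }x(0)\in\bar{\mathbb X}_\infty\oplus\Omega .$$
For small $\varrho$, this includes $w\equiv0$.

*Proof.* As $\Omega$ has interior points, (14) can be met at $z=0$ for some $\varrho>0$. This gives the first part. For additive disturbances, (1) shows that $B_\varrho(w(t))\subseteq\mathbb W$ implies (14) for $x^+=x(t+1)$. At such times, $z(t)$ and $z(t+1)$ cannot both lie in $B_{\varepsilon_0}$. ∎

*Remark 1.* If $\ell$ is smooth and strictly convex with $\nabla\ell(0)=0$, then it is positive definite, and $\lambda=0$ satisfies Assumptions 8 and 9. Among smooth strictly convex costs, and for long horizons, the unmodified scheme therefore meets these assumptions exactly for tracking costs. Theorem 1 also allows any $\bar r$, so quadratic regularization alone never restores convergence of the nominal state.

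## 5. Practical Asymptotic Stability

We now let both horizons be long, and consider three designs.

- **(a)** $r(\xi)=\gamma\|\xi\|^2$ with any $\gamma>0$, and either penalty.
- **(b)** $r(\xi)=\gamma\|F(\xi)-z\|^2$ with any $\gamma>0$, and the norm penalty. Here $F$ is assumed Lipschitz on $\bar{\mathbb Z}$.
- **(c)** $r=0$ and the norm penalty. Here we assume that $\Omega$ is convex and that, for some fixed $\gamma>0$, the function $\Lambda_K+V_N-\gamma\|\cdot\|^2$ is convex for all large $K,N$.

Design (a) with the flat penalty is available under Assumptions 1–7 alone. Design (b) penalizes state increments, as do Alamir and Pannocchia (2021). Neither (b) nor (c) uses the location of the ROSS.

**Theorem 2.** Let Assumptions 1–7 and (4) hold, and consider one of the designs (a)–(c). Then there are $N_1$, $\beta\in\mathcal{KL}$ and $\varepsilon\in\mathcal L$ such that the following holds for all $K,N\ge N_1$. For every $x(0)\in\bar{\mathbb X}_\infty\oplus\Omega$, every disturbance sequence and every choice of minimizers, the OCP (3) stays feasible, the constraints are satisfied, and
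$$\|x(t)\|_\Omega\le\|\xi(t)\|\le\max\big\{\beta(\|x(0)\|_\Omega,t),\ \varepsilon(\min\{K,N\})\big\}\qquad\text{for all }t\ge0. \tag{15}$$

*Proof.* We show that the optimal value of (3) can grow only slowly, and that it becomes small in every long time window.

Put $\bar\delta=2\delta(\min\{K,N\})$. Choose $N_1\ge T_0$ so that $\bar\delta\le1$ and, in design (c), so that the convexity assumption applies. Feasibility follows from Proposition 1(iii). The first inequality in (15) follows from $x(t)-z(t)\in\Omega$.

Step 1: Bounds on the optimal value. Define
$$H=\Lambda_K+V_N-\Lambda_K(0)-V_N(0),\qquad h_t=H(z(t)).$$
When (9) and (12) are added, the storage function cancels:
$$h_t\ge\alpha_\ell(\|\xi(t)\|)-\bar\delta. \tag{16}$$
By (10) and (13), $H(y)\le2c_3\|y\|+\bar\delta$ on $B_\rho$. On $\bar{\mathbb X}_\infty$ we have $H\le C_H:=C+2\lambda_{\max}$. With $c_4=\max\{2c_3,C_H/\rho\}$, it follows that
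$$h_t\le c_4\|x(t)\|_\Omega+\bar\delta\le c_4\|\xi(t)\|+\bar\delta. \tag{17}$$
Indeed, if $\|x(t)\|_\Omega\le\rho$, compare $z(t)$ with $x(t)-e$, where $e\in\Omega$ is nearest to $x(t)$. Otherwise $h_t\le C_H\le c_4\rho$.

Let $\Delta_t=H(\hat z(t+1))-h_{t+1}$, which is nonnegative by (5). Adding (8) and (11) gives
$$h_{t+1}\le h_t-r(\xi(t))-\Delta_t+\bar\delta. \tag{18}$$

Step 2: Returns to the ROSS. Let $I$ be a set of $T$ consecutive times with $T\bar\delta\le1$. Since $-1\le h_t\le C_H$, summing (18) yields
$$\sum_{t\in I}\big(r(\xi(t))+\Delta_t\big)\le D:=C_H+2. \tag{19}$$
We claim that
$$\min_{t\in I}\|\xi(t)\|\le\psi(T) \tag{20}$$
for a function $\psi\in\mathcal L$ that does not depend on $K$ or $N$. In design (a), this follows from (19) with $\psi(T)=\sqrt{D/(\gamma T)}$.

In the other two designs, $\lambda$ is $\mu$-Lipschitz by (4). So is $\Lambda_K$, because its argument enters only through the last penalty term.

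In design (b), put $m_t=\|\hat z(t+1)-z(t)\|$ and $U_t=h_t$. From $\Delta_t\ge0$, (8) and the Lipschitz bound on $\Lambda_K$,
$$h_{t+1}\le h_t+\mu m_t-\ell(\xi(t))+\bar\delta .$$
By (2), $\ell(\xi(t))\ge\alpha_\ell(\|\xi(t)\|)-\mu m_t$. Hence
$$U_{t+1}\le U_t-\alpha_\ell(\|\xi(t)\|)+2\mu m_t+\bar\delta. \tag{21}$$

In design (c), put $m_t=\|z(t+1)-\hat z(t+1)\|$ and $U_t=(V_N+\lambda)(z(t))$. The point $z(t+1)$ minimizes the strongly convex function $H$ over a convex set containing $\hat z(t+1)$, so $\Delta_t\ge\gamma m_t^2$. From $\Delta_t\ge0$ and the two Lipschitz bounds,
$$U_{t+1}\le(V_N+\lambda)(\hat z(t+1))+2\mu m_t .$$
Together with (8) and (2), this gives (21) again.

In both designs, (19) implies $\sum_Im_t^2\le D/\gamma$, and $U_t$ ranges over an interval of length at most $C_H+1$. Summing (21) and applying the Cauchy–Schwarz inequality proves (20) with
$$\psi(T)=\alpha_\ell^{-1}\Big(D/T+2\mu\sqrt{D/(\gamma T)}\Big).$$

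Step 3: The stability estimate. Let $T_*=\lfloor\bar\delta^{-1/2}\rfloor$, so that $T_*\bar\delta\le\bar\delta^{1/2}\le1$. Given $t$, apply (20) to the $T=\min\{t+1,T_*\}$ times ending at $t$. By (17), one of these times $s$ satisfies $h_s\le c_4\psi(T)+\bar\delta$. Then (18) gives
$$h_t\le c_4\psi(T)+\bar\delta^{1/2}.$$
If $t+1\le T_*$, then (17) at time $0$ and (18) also give $h_t\le c_4\|x(0)\|_\Omega+\bar\delta^{1/2}$. Using (16) and $\min\{a,b\}\le\sqrt{ab}$, we obtain for all $t$
$$\alpha_\ell(\|\xi(t)\|)\le c_4\sqrt{\|x(0)\|_\Omega\,\psi(t+1)}+c_4\psi(T_*)+2\bar\delta^{1/2}.$$
This implies (15) with
$$\beta(s,t)=\alpha_\ell^{-1}\big(2c_4\sqrt{s\,\psi(t+1)}\big),\qquad\varepsilon=\alpha_\ell^{-1}\big(2c_4\psi(T_*)+4\bar\delta^{1/2}\big).\qquad∎$$

For strongly convex problems, the economic cost can be used without regularization.

**Corollary 2.** Let Assumptions 1–7 hold. Suppose that $F$ is linear, that $\bar{\mathbb Z}$ and $\Omega$ are convex, and that $\ell$ is strongly convex on $\bar{\mathbb Z}$. Then the conclusion of Theorem 2 holds for $r=0$ and the norm penalty with any sufficiently large $\mu$.

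*Proof.* Let $\ell-\gamma\|\cdot\|^2$ be convex. The ROSS is an interior minimizer of $\ell$ on the subspace $F(\xi)=z$, so $\ell$ has a subgradient at $0$ that is orthogonal to this subspace. Hence, for some $p$,
$$\ell(\xi)\ge p^\top(F(\xi)-z)+\gamma\|\xi\|^2 .$$
Thus $p^\top z$ is a storage function, as in Diehl et al. (2011), and (4) holds for $\mu\ge\|p\|$. Both $\Lambda_K$ and $V_N-\gamma\|\cdot\|^2$ are partial minima of jointly convex functions, so design (c) applies. ∎

A margin in the tube removes the residual error from the real state.

**Corollary 3.** In the setting of Theorem 2, suppose that the tube is strictly invariant: for some $\varrho>0$, every $e^+$ in (1) satisfies $B_\varrho(e^+)\subseteq\Omega$. Then, for all sufficiently large $K$ and $N$, the set $\Omega$ is invariant and asymptotically stable for the closed loop. It is reached from $\bar{\mathbb X}_\infty\oplus\Omega$ within a time that is independent of the horizons and the disturbance.

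*Proof.* Choose $\varepsilon'>0$ such that $\|\xi\|\le\varepsilon'$ implies $\|F(\xi)\|\le\varrho$. Whenever $\|\xi(t)\|\le\varepsilon'$, we have $x(t+1)=e^++F(\xi(t))\in\Omega$. Take horizons with $\varepsilon(\min\{K,N\})\le\varepsilon'$. By (15), $\|\xi(t)\|\le\varepsilon'$ holds from a uniformly bounded time onward, and for all $t\ge0$ if $\|x(0)\|_\Omega$ is small. ∎

Under quadratic growth, the exponential turnpike phenomenon (Damm et al., 2014) gives a rate.

**Proposition 2.** In the setting of Theorem 2, suppose that $\alpha_\ell(s)=\underline c\,s^2$ and that
$$\ell(\xi)+\lambda(z)-\lambda(F(\xi))\le\bar c\,\|\xi\|^2\qquad\text{on }\bar{\mathbb Z}.$$
The second condition holds if $F$, $\ell$ and $\lambda$ are $C^2$ near the ROSS. Then (15) holds with $\varepsilon(T)=c\,\vartheta^T$ for some $c>0$ and $\vartheta\in(0,1)$.

*Proof.* Proposition 1 applies Lemma 1 only to optimal paths. For such a path, put $E(i,j)=\sum_{k=i}^j\|\xi_k\|^2$, and let $j-i\ge2M$.

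If $z_i,z_j\in B_\rho$, compare the piece between them with the link $z_i\to0$, a rest, and the link $0\to z_j$. Subtracting $\lambda(z_j)-\lambda(z_i)$ from both costs gives
$$\underline c\,E(i,j-1)\le(\bar c+\bar r)Mc_2^2\big(\|z_i\|^2+\|z_j\|^2\big).$$
Otherwise $\|\xi_i\|^2+\|\xi_j\|^2\ge\rho^2$, while $E(i,j)\le(C+2\lambda_{\max})/\underline c$ by (6).

In both cases, $E(i,j)\le c_5(\|\xi_i\|^2+\|\xi_j\|^2)$ for a constant $c_5>1$. This means
$$E(i+1,j-1)\le(1-1/c_5)\,E(i,j).$$
Iterate from $(1,T-1)$ until $j-i\in\{3M,3M+1\}$. The remaining block can be used in the proof of Lemma 1, and it makes $\eta(T)$ and $\delta(T)$ exponentially small in $T$. In the proof of Theorem 2 we now have $\psi(T)=O(T^{-1/4})$, so $\varepsilon=O(\bar\delta^{1/16})$. ∎

*Remark 2.* For $\ell=L_\pi^{\max}$, the estimate (15) gives
$$\limsup_{t\to\infty}L_\pi(x(t),v(t))\le L_\pi^{\max}(0)+\kappa\,\varepsilon(\min\{K,N\}).$$
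So a robust performance bound of the form given by Schwenkel et al. (2020) holds, and it needs no averaging over time. We make no claim of transient optimality.

*Remark 3.* If $\alpha_\ell(s)=\underline c\,s^2$ and $0<\gamma<\underline c$, then $\ell-\gamma\|\cdot\|^2$ satisfies Assumptions 3–5 with the same ROSS and storage function. Applying design (a) to this cost moves the regularization into the backward part. The forward part is then exactly the original economic OCP.

*Remark 4.* Theorem 2 is false for $r=0$ without a condition such as convexity. Take the system of Section 6, the norm penalty with $\mu\ge10$, any $K,N\ge2$, and the positive definite cost
$$\ell(z,v)=\min_{(a,b,c)}\{c+10|z-a|+10|v-b|\},$$
where $(a,b,c)$ ranges over $(0,0,0)$, $(0,4,1)$, $(4,5,1)$ and $(5,0,1)$.

At $x=5$, the plan $\dots,0,4,5,0,\dots$ with $z_0=4$ costs $3$. To see that it is optimal, assign to each stage of any plan its minimizing triple. A mismatch $b_k\ne a_{k+1}$ costs at least $10$. So does $a_0=0$, since $z_0\in[4,6]$. In all remaining cases, each of the three nonzero triples occurs. Hence $v=5$ is an optimal input, and $x\equiv5$ with $w\equiv0$ is a closed-loop solution.

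## 6. Numerical Example

The following problem can be solved in closed form. Let $a=3/4$ and
$$x(t+1)=u(t)+w(t),\qquad\ell(z,v)=L(z,v)=(v-az)^2+2(v-z).$$
Take $\pi(x,v)=v$, $\mathbb W=\Omega=[-1,1]$ and $\mathbb Z=[-11,11]\times[-10,10]$, so that $\bar{\mathbb Z}=[-10,10]^2$. Assumptions 1–7 hold with $\lambda(z)=2z+z^2/4$ on $\mathbb X$. We use $r=0$ and the norm penalty with $\mu\ge42$. Write $\nu_k=v_k-az_k$ and $S_K=\sum_{j=0}^{K-1}a^{2j}$.

The forward cost equals $\sum\nu_k^2+2(z_N-z_0)$. It is minimized by $\nu_k=-a^{N-1-k}$, which is admissible. Thus
$$V_N(z)=-2(1-a^N)z-S_N,\qquad v(t)=az(t)-a^{N-1}.$$
For $K=0$, the optimizer takes the largest possible nominal state. From $x(0)=0$ and with $w\equiv0$, it chooses $z(t)=x(t)+1$, and $x(t)\to3-4a^{N-1}$. For long horizons, the real state therefore leaves the optimal tube even without disturbances.

For the backward part, put $y=z_{-K}$ and $d_k=z_{k+1}-v_k$. Then $z-a^Ky=\sum a^{-1-k}(\nu_k+d_k)$ and $|z-a^Ky|\le20$. By the Cauchy–Schwarz inequality, the backward cost is at least
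$$(z-a^Ky)^2/S_K+2(z-y)+(\mu-42)\textstyle\sum|d_k|.$$
For $K\ge8$ we have $20a^K<S_K$, so this bound decreases in $y$. It is attained at $y=10$, $d_k=0$ and $\nu_k$ proportional to $a^{-k}$. The resulting states are a linear combination of $a^k$ and $a^{-k}$. Their modulus is therefore largest at an endpoint, so they are admissible. It follows that on $[-10,10]$,
$$\Lambda_K(z)+V_N(z)=(z-z^\circ)^2/S_K+\text{const},\qquad z^\circ=10a^K-S_Ka^N .$$
Design (c) applies with $\gamma=7/16$, and the controller selects the feasible nominal state nearest to $z^\circ$. The formula for $z^\circ$ shows that both horizons have to grow. It also shows that the exponential order in Proposition 2 cannot be improved in general. Table 1 compares the two schemes for the same number of stages.

| $K+N$ | $K=0$ | $K=N$ |
|---|---|---|
| 20 | 2.983 | 0.251 |
| 40 | 3.000 | 0.014 |
| 60 | 3.000 | 0.001 |

*Table 1. Limit of the real state for $x(0)=0$ and $w\equiv0$, computed from the formulas above. The ROSS is $0$ and the optimal tube is $[-1,1]$.*

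Finally, let the disturbances be independent and uniform on $\mathbb W$. The linear part of $L$ averages to zero almost surely, and the quadratic part equals $(a(z(t)-x(t))-a^{N-1})^2$. For $K=0$, the real state sits on the boundary of its tube, and the average cost tends to $a^2=9/16$ as $N\to\infty$. For the two-sided scheme, $x(t)-z(t)$ eventually equals $w(t-1)$ up to $O(\varepsilon)$, and the average cost tends to $a^2/3=3/16$ as $K,N\to\infty$.

In the growth model of Schwenkel et al. (2020), $V_N$ is also decreasing. This suggests why restricting the nominal initial state improved the average cost in their simulation.

## 7. Conclusion

Under nominal dissipativity and controllability assumptions, we have shown that optimizing the nominal initial state prevents its practical convergence whenever the data are smooth and the cost gradient is nonzero at an interior ROSS. A backward horizon makes the optimizer pay for reaching the state it selects. With a sufficiently large penalty on the backward dynamics, and with either a small regularization or the stated convexity conditions, the optimal tube becomes practically asymptotically stable. The storage function is then needed only in the analysis, as in nominal economic MPC.
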